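# Cryptographic limits on neural quantum states for positive ground states of gapped quasi-local Hamiltonians

Claude

*Autonomous unpublished manuscript*

**Abstract.** The sign structure of a wave function is widely regarded as the main obstacle to representing it with a neural network. We show that a second obstacle remains when there are no signs at all. We construct a square-lattice tensor network state of constant bond and physical dimension whose amplitudes are strictly positive and whose local observables are efficiently computable. It is the unique ground state of a uniformly gapped Hamiltonian with interactions that decay exponentially in their diameter. Assuming that learning parity with noise is hard, every polynomial-size neural quantum state has negligible fidelity with it, in the basis where it is positive. Under the exponential form of the assumption, the optimal network on $N$ sites has size $2^{\Theta(\sqrt N)}$, as does brute-force contraction. With no assumption, we show that the state carries $\Omega(\sqrt N)$ bits of conditional mutual information across the lattice and has fidelity $2^{-\Omega(\sqrt N)}$ with every short-range coherent Gibbs state. We make no claim about finite-range or stoquastic Hamiltonians.

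---

***Introduction –*** Neural quantum states (NQS) [1] describe a many-body wave function by a network that computes its amplitudes. Sharir, Shashua and Carleo [2] proved that they contain every tensor network state whose amplitudes can be contracted efficiently. The simplest case of their construction is a network with non-negative entries, which softplus neurons simulate exactly. They left open how NQS compare with tensor networks that have tractable expectation values but no evident way to evaluate amplitudes.

For wave functions with complex phases there is evidence that NQS can fail [3]. For sign-free wave functions the evidence has pointed the other way. Numerical studies find moduli much easier to learn than signs [4,5]. Hastings [6] proved that a non-negative chain with zero correlation length is approximately a coherent Gibbs state, meaning that its log-amplitude is a sum of local terms. He conjectured the same in higher dimensions. Yang *et al.* [7] showed that short-range conditional correlations yield compact NQS, and proposed non-negativity as a mechanism that produces them. One might therefore expect a gap and positive amplitudes together to guarantee an efficient NQS.

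We show that in two dimensions, for exponentially decaying interactions and under a standard cryptographic assumption, they do not. Our example is a projected entangled pair state (PEPS) built from a single tensor with entries 0 and 1. Its Hamiltonian is a weak perturbation of a commuting-projector model with a trivial ground state. Perturbations with this kind of decay are the usual setting for the stability of gapped phases [8]. Local observables of the state are easy to compute, but its typical amplitudes solve the decoding problem for random linear codes. App. A discusses earlier work and the techniques we borrow.

***Preliminaries –*** As in [2], an NQS is a state $\phi(x)=\exp(g_1(x)+ig_2(x))$, where $g_1,g_2$ are the outputs of a feed-forward ReLU or softplus network. It has *size* at most $S$ if it has at most $S$ edges and its parameters are at most $2^S$ in magnitude. Depth and connectivity are unrestricted. The fidelity is $F(\phi,\psi)=|\langle\phi|\psi\rangle|^2/(\|\phi\|^2\|\psi\|^2)$.

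Fix a noise rate $0<\eta<1/2$. In *learning parity with noise* (LPN) [9], one receives a uniform matrix $R\in\mathbb F_2^{m\times n}$ and a vector $b$. The task is to decide whether $b$ is uniform or equals $R\hat s+\nu$, where $\hat s$ is uniform and $\nu$ has independent Bernoulli($\eta$) entries.

- The *LPN assumption* says that, for every constant $c$ and $m\le cn$, polynomial-size Boolean circuits have advantage $n^{-\omega(1)}$.
- The *exponential LPN assumption* says that for every $c$ there is $\gamma>0$ such that, for large $n$, circuits of size $2^{\gamma n}$ have advantage at most $2^{-\gamma n}$.

We now define the state. For integer constants $u$ and $r$, put
$$q=2^r,\qquad \lambda=\sqrt{\tfrac{\eta}{1-\eta}},\qquad \theta=\Big(\tfrac{(1+\lambda)^2}{2(1+\lambda^2)}\Big)^{u}.$$
We always take $u$ large enough that $\theta\le1/2$, and $r\ge5u$. The lattice has $L\ge6$ rows and $W=12uL$ columns, so $N=12uL^2$. Every site has four edges, and those on the rim dangle.

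The basis states of a site are the tuples $(A,B,C,D,a,a')$. Here $A,B,C,D$ are $r\times r$ matrices over $\mathbb F_2$, with $A$ and $D$ invertible, and $a,a'\in\mathbb F_2^r$. The number of tuples is the physical dimension $d$. A configuration $x$ of the lattice specifies a circuit with $r$-bit wires, whose gate at each site is
$$w_{\rm right}=Aw_{\rm left}+Bw_{\rm bottom}+a,\qquad w_{\rm top}=Cw_{\rm left}+Dw_{\rm bottom}+a'. \tag{1}$$

Number the rows from the bottom. The left dangling edge of each row $i<L$ is a *secret edge*. It carries a string $s_i$ of $3u$ bits, padded with zeros. All other inputs are zero, so the secret $s$ has $\kappa=3u(L-1)$ bits. The top and right dangling edges are *read-out edges*, and $y(x,s)\in\mathbb F_2^{u(W+L)}$ lists the first $u$ bits on each of them. With $|\cdot|$ the Hamming weight, our normalized state is
$$\Psi(x)\;\propto\;\sum_{s\in\mathbb F_2^\kappa}\lambda^{|y(x,s)|}. \tag{2}$$
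Every amplitude is strictly positive. The state is a PEPS of bond dimension $q$: each site carries the indicator tensor of Eq. (1), and the dangling edges are closed by non-negative vectors.

***Main Results –*** The first theorem says that $\Psi$ is a gapped ground state with simple local physics.

**Theorem 1.** *For every $\eta\in(0,1/2)$ and $\delta\in(0,1)$ there are constants $u,r$ such that the following hold for all $L\ge6$.*

1. *$\Psi$ is the unique ground state of a frustration-free Hamiltonian*
$$H=H_0+\sum_{v}\sum_{k\ge1}V_{v,k}$$
*with spectral gap at least $1/2$. Here $H_0$ is a sum of commuting on-site and nearest-neighbor projectors. Its unique ground state is a product of bond states up to on-site unitaries. The term $V_{v,k}$ acts within distance $k$ of the site $v$, and $\|V_{v,k}\|\le\delta^k$.*
2. *The expectation value in $\Psi$ of any observable of bounded norm and diameter can be computed to error $\zeta$ with $\mathrm{poly}(1/\zeta)$ arithmetic operations, independently of $N$.*

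The proof is in App. B. A Fourier transform of the wires turns $\Psi$ into a superposition of patterns of "live" and "dead" edges. The all-live pattern is the ground state of $H_0$, and in the original basis it has amplitudes of both signs. Dead droplets supply the corrections that make Eq. (2) positive. Their probability decays exponentially in their perimeter, so a weak quasi-local perturbation can generate them.

The second theorem shows that the amplitudes are nevertheless highly non-local. It uses no complexity assumption. Write $x=(x_{\rm bot},x_{\rm mid},x_{\rm top})$ for the bottom row, the middle rows and the top row.

**Theorem 2.** *If $\phi(x)=\sum_{j=1}^K\phi_j(x_{\rm bot},x_{\rm mid})\,\phi'_j(x_{\rm mid},x_{\rm top})$ for arbitrary complex functions $\phi_j,\phi_j'$, then $F(\phi,\Psi)\le K\,2^{-8uL}$.*

The case $K=1$ contains every state whose log-amplitude is a sum of terms that each span fewer than $L$ rows. This covers short-range coherent Gibbs and Jastrow states. It also covers convolutional networks of any width that have such a receptive field and end in global average pooling and a linear layer.

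**Corollary 1.** *Under the Born distribution $\Psi^2$, the conditional mutual information $I(x_{\rm bot}:x_{\rm top}\,|\,x_{\rm mid})$ is at least $8uL$ bits.*

Both statements are proved in App. C. Our main theorem removes the restriction on the architecture.

**Theorem 3.** *Suppose an NQS of size $S$ has fidelity $f\ge2^{-L}$ with $\Psi$. Then a Boolean circuit of size $\mathrm{poly}(S,N)$ solves LPN with noise rate $\eta$, dimension $n=u(L-3)$ and at most $24un$ samples, with advantage at least $f/8$.*

Fidelity constrains a network only on typical configurations, so a worst-case encoding would not suffice. App. D programs the gates so that they contain a given LPN instance while remaining uniformly distributed. Planted instances then become Born-typical configurations, and random instances become configurations on which the network is small.

**Corollary 2.** *Under the LPN assumption, every polynomial-size NQS has fidelity $N^{-\omega(1)}$ with the ground state of Theorem 1. Its variational energy therefore exceeds the ground energy by at least $1/2-o(1)$. Under the exponential LPN assumption, the smallest NQS reaching any fixed fidelity in $(0,1)$ has size $2^{\Theta(\sqrt N)}$.*

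The lower bounds follow from Theorems 1 and 3. For the upper bound, replace the zero tensor entries by $2^{-cN}$ with $c$ a large constant, which changes each amplitude by an exponentially small relative error. Contracting column by column takes $2^{O(L)}$ additions and multiplications of positive numbers. The construction of [2] performs each of these exactly in log-space with $O(1)$ softplus neurons.

***Discussion –*** Under LPN, tensor networks with tractable local expectation values are not contained in NQS, even when the tensors are non-negative and the state is gapped in the sense of Theorem 1. Supplying the exact signs cannot help, and neither can better training. Under exponential LPN, the contraction-based networks of [2] are optimal for this state up to the constant in the exponent.

The results have the following limits. The physical dimension is a large constant, and the lower bounds concern the basis in which $\Psi$ is positive. The Hamiltonian has many-body tails, and we do not know whether a finite-range gapped example exists. Positivity of a ground state is also weaker than stoquasticity of its Hamiltonian, and the stoquastic case is not addressed here. Finally, the conjecture of [6] assumes exactly zero correlation length and is not refuted. Theorem 2 shows that it does not extend to gapped ground states of exponentially decaying interactions.

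## Appendix A: Related Works on Limitations of Neural Quantum States

The closest lower bound is that of Gao and Duan [3], for a rotated cluster state. That state has complex phases, and the approximate version of their result uses an average-case #P-hardness conjecture. Ref. [11] treats restricted architectures, and Ref. [12] concerns learning rather than representation. For sign-free states, Refs. [6,7,10] give settings in which conditional correlations are short-ranged. We know of no earlier hardness result for positive, uniformly gapped ground states.

We use several ideas from elsewhere. The Fourier duality between a noisy code and its dual underlies Regev's reduction [13]. Spatially local encodings of decoding problems appear in [14]. Parent Hamiltonians for perimeter-law states were studied in [15,16], and Ref. [16] showed that exponentially decaying interactions can gap such states. We use that idea for a different measure. Our gap proof uses the oscillator-norm method [17].

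## Appendix B: Proof of Theorem 1

We rewrite $\Psi$ in terms of droplets, bound their probability, and build $H$ from that bound. One contraction estimate then gives both the gap and the algorithm.

The right and top edges of a site are called its *upper* edges, and the other two its *lower* edges.

### 1. The Dual Representation

Insert a Hadamard transform on every edge, with dual labels in $\mathbb F_2^r$. Up to a constant, the site tensor with labels $z=(z_{\rm left},z_{\rm bottom},z_{\rm right},z_{\rm top})$ becomes a function $T_z$ of the physical index. It equals $(-1)^{z_{\rm right}\cdot a+z_{\rm top}\cdot a'}$ if
$$z_{\rm left}=A^Tz_{\rm right}+C^Tz_{\rm top},\qquad z_{\rm bottom}=B^Tz_{\rm right}+D^Tz_{\rm top}, \tag{B1}$$
and it vanishes otherwise. Up to constants, the boundary vectors become the following functions of the edge label $z$.

- On a secret edge: the indicator that the first $3u$ bits of $z$ vanish.
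- On any other input edge: the constant 1.
- On a read-out edge: $\tau^{|z|}$ if $z$ is supported on the first $u$ bits, and 0 otherwise. Here $\tau=(1-\lambda)/(1+\lambda)$, so $(1+\tau^2)^{-u}=\theta$.

The functions $T_z$ are mutually orthogonal. If the upper labels differ, this follows by summing over $a,a'$. If only the lower labels differ, the supports are disjoint. Their norms satisfy
$$\|T_z\|^2=d\;P(z_{\rm left}|z_{\rm right},z_{\rm top})\,P(z_{\rm bottom}|z_{\rm top},z_{\rm right}).$$
Here $P(\cdot|z,z')$ is uniform on $\mathbb F_2^r$ if $z'\ne0$, uniform on the non-zero vectors if $z'=0\neq z$, and concentrated at 0 if $z=z'=0$.

Since $q^4$ divides $d$, there is a unitary from $\mathbb C^d$ to $(\mathbb C^q)^{\otimes4}\otimes\mathbb C^{d/q^4}$ sending each $T_z$ to $\|T_z\|\,|z\rangle|0\rangle$. We apply it at every site. Each edge then has one register per endpoint, and each site has a spare register in the state $|0\rangle$.

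Call an edge *dead* if its label is zero, and *live* otherwise. For each edge, let $|{\rm dead}\rangle$ be the state with label zero. Let $|{\rm live}\rangle$ be the normalized sum over non-zero labels, equal at both endpoints, and weighted by the boundary vector if the edge dangles. These two states span an *edge qubit*. Since $\|T_z\|$ depends only on which labels vanish,
$$\Psi=\sum_\omega\sqrt{\mu(\omega)}\,|\omega\rangle$$
for a probability measure $\mu$ on live/dead patterns $\omega$.

The measure has a simple description. *Mark* the edges independently, with probability $\theta$ for read-out edges and $1/q\le\theta$ for the others. Then proceed from the top right to the bottom left:

- A read-out edge is dead if and only if it is marked.
- If both upper edges of a site are dead, call the site dead. Both its lower edges are then dead.
- At any other site, a lower edge is dead if and only if it is marked and the upper edge perpendicular to it is live.

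Let $\mathbb P$ be the law of this process. Then $\mu$ is proportional to $\mathbb P$ times a factor
$$\rho=\frac{2^{r-3u}-1}{q-1}\ge2^{-3u-1}$$
for each live secret edge. In particular, $\mu$ is a product of factors that each depend on the four edges of one site.

### 2. Bounding the Probability of a Droplet

Two dead edges are adjacent if they share a site, and a *cluster* is a connected component of dead edges. Let $Q_0$ be the set of sites touched by a cluster. The *hull* $Q$ of the cluster is $Q_0$ together with the finite components of $\mathbb Z^2\setminus Q_0$.

Let $\bar Q$ be the set of edges incident to $Q$. Let $\partial Q$ consist of those with exactly one endpoint in $Q$, including dangling ones, and let $\partial'Q$ be its non-dangling part. Write $k(Q)=|\partial Q|$. The inner endpoint of every edge in $\partial Q$ lies in $Q_0$, so all edges of $\partial'Q$ are live. The set $\partial Q$ is dual to a simple circuit, so at most $k3^k$ hulls with $k(Q)=k$ contain a given site.

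Conditioned on $\partial'Q$ being live, the pattern on $\bar Q$ is independent of the rest. Denote its law by $\mu_Q$. Let $\mathcal E_{e,Q}$ be the event that the edge $e$ is dead and its cluster has hull $Q$. This event depends only on $\bar Q$.

**Claim 1.** *For every $\epsilon\in(0,1)$ one can choose $u$, and then $r$, so that $\mu_Q(\mathcal E_{e,Q})\le\epsilon^{2k(Q)}$ for all $L,e,Q$.*

*Proof.* Put $k=k(Q)$, and let $h$ be the number of secret edges in $\bar Q$. Let $\mathbb P_Q$ be the process run inside $Q$, with the upper edges in $\partial'Q$ set live. Then
$$\mu_Q(\mathcal E_{e,Q})\le\rho^{-h}\,\frac{\mathbb P_Q(\mathcal E_{e,Q})}{\mathbb P_Q(\partial'Q\text{ live})}. \tag{B2}$$
We repeatedly use that a dead edge is either marked or a lower edge of a dead site.

*The denominator.* Extend the marks to $\mathbb Z^2$, with probability $\theta$ on the new edges. Suppose a lower edge in $\partial'Q$ begins an infinite up-right path of unmarked edges. If that edge were dead, so would be each later edge of the path, up to the first upper edge in $\partial Q$. That last edge is live, so the first one is live too.

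The oriented percolation probability on $\mathbb Z^2$ tends to 1 as the density of open edges tends to 1 [18]. For small $\theta$, each such path therefore exists with probability at least $1/2$. Decreasing events of independent marks are positively correlated [19], so the denominator is at least $2^{-k}$.

*The numerator.* Suppose $\mathcal E_{e,Q}$ holds, and let $v\in Q$ have its right edge in $\partial Q$. We claim that one of five *candidates* is marked: the four edges of $v$, or the right edge of the site $v'$ above $v$.

Suppose the four edges of $v$ are unmarked. Its right edge is then live, so $v$ is not dead and its lower edges are live. Since $v\in Q_0$, its top edge belongs to the cluster, and so $v'$ is dead. If the right edge of $v'$ were unmarked, the site to the right of $v'$ would be dead too. Its bottom edge would place the right neighbor of $v$ in $Q_0$, a contradiction. The symmetric statement holds for top edges in $\partial Q$.

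An edge is a candidate for at most five boundary edges. So for any $j$ upper boundary edges, one of $5^j$ choices of candidates consists of at least $j/5$ distinct edges, all marked. There are $k/2$ upper edges in $\partial Q$, which gives
$$\mathbb P_Q(\mathcal E_{e,Q})\le(5\theta^{1/5})^{k/2}. \tag{B3}$$

*The factor $\rho^{-h}$.* Assume $h>0$. If $Q$ meets the last column, then $k\ge2W\ge(3u+1)h$, so $\rho^{-h}\le2^k$.

Otherwise, choose a right boundary edge in each of the $h$ rows where $\bar Q$ has a secret edge. None of these is the top row, so no candidate is a read-out edge. The same count gives $\mathbb P_Q(\mathcal E_{e,Q})\le(5q^{-1/5})^h$. This is at most $\rho^{2h}$ once $5q^{-1/5}\le2^{-6u-2}$. Its geometric mean with (B3) then cancels $\rho^{-h}$.

In every case, provided $5\theta^{1/5}\le1$, the bound (B2) is at most $4^k(5\theta^{1/5})^{k/4}$. Choose $u$ to make this at most $\epsilon^{2k}$, and then choose $r$ as required above. ∎

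### 3. The Hamiltonian

Let $\sigma_e=|{\rm live}\rangle\langle{\rm dead}|_e$ and $n_e=\sigma_e^\dagger\sigma_e$. Let $P_{e,Q}$ be the diagonal projector onto $\mathcal E_{e,Q}$. Let $\Pi_Q$ be the projector onto $\sum_\omega\sqrt{\mu_Q(\omega)}|\omega\rangle$. Both act on $\bar Q$. Define
$$J_e=\sigma_e-\sum_Q\sigma_eP_{e,Q}\Pi_Q.$$
By Claim 1, the term indexed by $Q$ has norm at most $\epsilon^{k(Q)}$.

By conditional independence, $\Pi_Q\Psi$ is the part of $\Psi$ in which $\partial'Q$ is live. Hence $P_{e,Q}\Pi_Q\Psi=P_{e,Q}\Psi$. Since $\sum_QP_{e,Q}=n_e$, we obtain $J_e\Psi=0$.

Extend each term of $J_e$ by zero outside the qubit subspaces of the edges on which it acts. Let $H_\perp$ be the sum of the projectors onto the complement of each edge qubit and onto the complement of $|0\rangle$ in each spare register. Set
$$H=H_\perp+\sum_eJ_e^\dagger J_e,\qquad H_0=H_\perp+\sum_en_e.$$
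Then $H_0$ has the stated form, and $H$ is frustration-free with $H\Psi=0$. The operator $H_\perp$ has integer spectrum and commutes with every $J_e$. It therefore suffices to prove the gap on the edge qubits.

Write $J_e=\sum_QJ_{e,Q}$, now including $J_{e,\emptyset}=\sigma_e$ with $k(\emptyset)=0$. For a triple $j=(e,Q,Q')$ with $Q,Q'$ not both empty, put $k_j=k(Q)+k(Q')$ and $X_j=\bar Q\cup\bar Q'$. The set $X_j$ contains $e$, has at most $k_j^2$ edges, and has diameter at most $k_j$. By the count of hulls, there is an absolute constant $C_0$ such that a given edge lies in at most $C_0^k$ of the sets $X_j$ with $k_j=k$.

We have $H-H_0=\sum_jJ_{e,Q}^\dagger J_{e,Q'}$. Assign each edge to one of its endpoints $v$, and collect the terms with $k_j=k$ into $V_{v,k}$. Then $\|V_{v,k}\|\le4(C_0\epsilon)^k$. Choose $\epsilon$ so that this is at most $\delta^k$ and also
$$\beta:=\sum_{k\ge1}k^2(2C_0\epsilon)^k\le\tfrac1{32}.$$

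### 4. The Spectral Gap

For operators $G,G'$, write $\mathcal D[G,G'](O)=G^\dagger OG'-\frac12\{G^\dagger G',O\}$. Consider the Lindblad generator
$$\mathcal L=\sum_e\mathcal D[J_e,J_e]=\sum_e\mathcal D_e+\sum_j\mathcal V_j,$$
where $\mathcal D_e=\mathcal D[\sigma_e,\sigma_e]$ and $\mathcal V_j=\mathcal D[J_{e,Q},J_{e,Q'}]$.

Define $\nabla_eO=O-\mathbb 1_e\otimes\langle{\rm live}|O|{\rm live}\rangle_e$, a map of norm at most 2. By telescoping, $O$ is within $\sum_{e\in X}\|\nabla_eO\|$ of an operator acting trivially on the set $X$. Since $\mathcal V_j$ annihilates operators acting trivially on $X_j$,
$$\|\mathcal V_j(O)\|\le2\epsilon^{k_j}\sum_{e\in X_j}\|\nabla_eO\|. \tag{B4}$$

**Claim 2.** *Let $Y$ be a non-empty set of edges, $O_t=\exp(t\mathcal L)(O)$, and $\Phi(t)=\sum_e2^{{\rm dist}(e,Y)}\|\nabla_eO_t\|$. Then $\Phi(t)\le2\exp(-t/4)\Phi(0)$.*

*Proof.* Fix $e$. From each $J_{e'}$ with $e'\ne e$, delete the terms whose support contains $e$. Let $\mathcal L^{(e)}$ be the Lindblad generator of the resulting operators. It acts trivially on $e$, generates contractions, and satisfies
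$$\mathcal L=\mathcal D_e+\mathcal L^{(e)}+\sum_{j:\,e\in X_j}\mathcal V_j.$$

The maps $\nabla_e$, $\mathcal D_e$ and $\mathcal L^{(e)}$ commute. An operator $G$ in the range of $\nabla_e$ has zero live-live block on $e$, so
$$\exp(t\mathcal D_e)(G)=\exp(-t/2)\big[G-(1-\exp(-t/2))\,n_eGn_e\big].$$
This has norm at most $2\exp(-t/2)\|G\|$. Duhamel's formula and (B4) now give
$$\|\nabla_eO_t\|\le2\exp(-\tfrac t2)\|\nabla_eO\|+8\int_0^t\exp(-\tfrac{t-t'}2)\sum_{j:\,e\in X_j}\epsilon^{k_j}\sum_{e'\in X_j}\|\nabla_{e'}O_{t'}\|\,dt'.$$
Multiply by $2^{{\rm dist}(e,Y)}$ and sum over $e$. The weights vary by a factor of at most $2^{k_j}$ within $X_j$, so
$$\Phi(t)\le2\exp(-\tfrac t2)\Phi(0)+8\beta\int_0^t\exp(-\tfrac{t-t'}2)\Phi(t')\,dt'.$$
Since $8\beta\le1/4$, Grönwall's inequality proves the claim. ∎

Let $\varphi\perp\Psi$ be a unit eigenvector of $\sum_eJ_e^\dagger J_e$ with eigenvalue $E$, and take $O=|\varphi\rangle\langle\Psi|$. Because $J_e\Psi=0$, we have $\langle\varphi|O_t|\Psi\rangle=\exp(-Et/2)$. On the other hand, $O_t$ is within $\Phi(t)$ of a multiple of the identity. Thus $\exp(-Et/2)\le2\exp(-t/4)\Phi(0)$ for all $t$, which forces $E\ge1/2$. This proves part 1.

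### 5. Local Expectation Values

Compressed to the edge qubits, the observable becomes an operator $O$ on a set $Y$ of bounded diameter, and $\Phi(0)=O(1)$. Let $\Gamma$ be the smallest rectangle containing all sites within distance $\ell$ of the observable. Let $\Psi'$ be obtained from $\Psi$ by projecting onto $|{\rm live}\rangle$ every edge incident to a site outside $\Gamma$, and normalizing.

Every cluster in $\Psi'$ has its hull inside $\Gamma$. By the argument of Sec. 3, $\Psi'$ is annihilated by the operators obtained from the $J_e$ by keeping only hulls $Q\subseteq\Gamma$. Let $\mathcal L'$ be their Lindblad generator.

The difference $\mathcal L-\mathcal L'$ consists of terms $\mathcal V_j$ whose support reaches distance at least $\ell-1$ from $Y$. By (B4),
$$\Big|\tfrac{d}{dt}\langle\Psi'|O_t|\Psi'\rangle\Big|\le\|(\mathcal L-\mathcal L')(O_t)\|\le4\beta\,2^{-\ell}\,\Phi(t).$$
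The value $\langle\Psi|O_t|\Psi\rangle$ is constant in $t$, so Claim 2 shows that $O_t$ tends to $\langle\Psi|O|\Psi\rangle\mathbb 1$. Integrating over $t$, the expectations of $O$ in $\Psi$ and $\Psi'$ differ by $O(2^{-\ell})$.

The amplitudes of $\Psi'$ are products of site factors on a rectangle of side $O(\ell)$. A transfer matrix therefore evaluates $\langle\Psi'|O|\Psi'\rangle$ with $2^{O(\ell)}$ operations. Taking $\ell=\log_2(1/\zeta)+O(1)$ proves part 2. ∎

## Appendix C: Proofs of Theorem 2 and Corollary 1

Write $x=(g,\mathbf a)$, where $g$ lists the matrices and $\mathbf a$ lists the shifts. Then
$$y(x,s)=M(g)s+c(g,\mathbf a),$$
where $M(g)$ is a matrix and $c$ is linear in $\mathbf a$. The map $c(g,\cdot)$ is onto, because each read-out edge has a shift of its own.

We also use a *triangularity* property. With the gates and left inputs fixed, the values on the vertical edges above any row are mapped bijectively to the values on the top edges. Indeed, the linear part of this map is block triangular, and its diagonal blocks are products of the invertible matrices $D$.

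Let $\psi_s(x)=\lambda^{|y(x,s)|}$ and $\tilde\Psi=\sum_s\psi_s$. For uniform $x$, the vector $y(x,s)$ is uniform. Together with positivity, this gives
$$\|\psi_s\|^2=Z:=d^N\Big(\frac{1+\lambda^2}2\Big)^{u(W+L)},\qquad\|\tilde\Psi\|^2\ge2^\kappa Z. \tag{C1}$$

### 1. Proof of Theorem 2

Let $\alpha,\alpha'\in\mathbb F_2^{rW}$ list the shifts $a'$ in the bottom row and the top row. Fix all other variables, and view each state as a matrix indexed by $(\alpha,\alpha')$.

The matrix of $\phi$ has rank at most $K$. Its trace norm is therefore at most $\sqrt K$ times its Frobenius norm.

For each $s$, the top read-out bits are $G\alpha+G'\alpha'+c_0$, where $G'$ is onto and, by triangularity, so is $G$. The right read-outs contribute a factor of at most 1. So the non-negative matrix of $\psi_s$ is bounded entrywise by $\lambda^{|G\alpha+G'\alpha'+c_0|}$. All row and column sums of the latter equal $q^W((1+\lambda)/2)^{uW}$, which therefore bounds the operator norm of the matrix of $\psi_s$.

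Summing over $s$, and applying Cauchy–Schwarz over the $d^N/q^{2W}$ values of the fixed variables, gives
$$|\langle\phi|\tilde\Psi\rangle|\le\sqrt K\,\|\phi\|\,d^{N/2}\,2^\kappa\Big(\frac{1+\lambda}2\Big)^{uW}.$$
With (C1), this yields $F(\phi,\Psi)\le K\,2^{\kappa+uL}\theta^W$. The theorem follows from $\kappa\le3uL$ and $\theta^W\le2^{-12uL}$. ∎

### 2. Proof of Corollary 1

Let $p=\Psi^2$ and $p'(x)=p(x_{\rm bot},x_{\rm mid})\,p(x_{\rm top}|x_{\rm mid})$. The conditional mutual information is the relative entropy of $p$ with respect to $p'$. By Jensen's inequality, it is at least $-\log_2F(\sqrt{p'},\Psi)$. Now apply Theorem 2 with $K=1$. ∎

## Appendix D: Proof of Theorem 3

We identify the Born distribution with a planted distribution, turn the network into a test for it, and embed LPN.

### 1. The Planted Distribution

Let $p_1\propto\sum_s\psi_s^2$. Since $\lambda^2=\eta/(1-\eta)$, one can sample $p_1$ as follows. Draw $g$ and $s$ uniformly, and draw a Bernoulli($\eta$) vector $\nu$. Then draw $\mathbf a$ uniformly subject to $c(g,\mathbf a)=M(g)s+\nu$.

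**Claim 3.** *The total variation distance between $p=\Psi^2$ and $p_1$ is at most $2^{-9uL}$.*

*Proof.* For $s\ne s'$, summing over the shifts gives
$$\langle\psi_s|\psi_{s'}\rangle=Z\;\mathbb E_g\Big(\frac{2\lambda}{1+\lambda^2}\Big)^{|M(g)(s+s')|}.$$
Run the circuit with zero shifts on the input $s+s'$, and consider the lowest row with a non-zero input. All horizontal values in this row are non-zero, since the matrices $A$ are invertible. The matrices $C$ then make the vertical values above the row independent and uniform. By triangularity, the top read-outs are uniform as well.

Dropping the right read-outs gives $\langle\psi_s|\psi_{s'}\rangle\le Z\theta^W$. The cross terms in $\tilde\Psi^2$ are thus non-negative and carry at most a fraction $2^\kappa\theta^W\le2^{-9uL}$ of its mass. ∎

### 2. From a Network to a Test

Normalize the NQS $\phi$. Its activations are 1-Lipschitz and its parameters are bounded by $2^S$. Hence $\mathrm{poly}(S,N)$ bits of working precision suffice to compute $\ln|\phi(x)|$ to any constant accuracy, with the normalization hard-wired.

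So there is a Boolean circuit of size $\mathrm{poly}(S,N)$ that accepts when $|\phi(x)|^2\ge2^{4uL}d^{-N}$ and rejects below half of this threshold. Its accepting set $\mathcal A$ satisfies
$$|\mathcal A|\,d^{-N}\le2^{1-4uL}. \tag{D1}$$

Theorem 2 applied to the uniform superposition gives $d^{-N/2}\sum_x\Psi(x)\le2^{-4uL}$. Splitting the overlap over $\mathcal A$ and its complement,
$$\sqrt f\le\sum_x|\phi(x)|\Psi(x)\le\sqrt{p(\mathcal A)}+2^{-2uL}.$$
Since $f\ge2^{-L}$, we have $p(\mathcal A)\ge f/4$. By Claim 3,
$$p_1(\mathcal A)\ge f/4-2^{-9uL}. \tag{D2}$$

### 3. Programming the Gates

The top read-outs of the first $W-L$ lattice columns are the *sample bits*. Their number is $m=u(W-L)\le24un$. Split $M$ into the matrix $M_1$ for these bits and the matrix $M_2$ for the other $2uL$ read-out bits.

**Claim 4.** *A randomized polynomial-time procedure, given a uniform $R\in\mathbb F_2^{m\times n}$, produces an exactly uniform $g$. Except with probability $2^{-2uL}$, when it reports failure, there is a matrix $\Xi$ with $M_1(g)\Xi=R$ and $M_2(g)\Xi=0$.*

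*Proof.* For $i<L$, let $G_i$ be the linear map from the vertical edges above row $i$ to the read-out bits. It depends only on the rows above $i$. Call $G_i$ *good* if its image contains every vector supported on the sample bits. Equivalently, every $z$ with $G_i^Tz=0$ vanishes on the sample bits.

*The maps are good with high probability.* Let $g$ be uniform. The vector $G_i^Tz$ is found by propagating $z$ through the rows above $i$ with the rule (B1).

Suppose $G_i^Tz=0$, and suppose that all horizontal labels entering some lattice column from the right vanish. Since the matrices $D$ are invertible, all vertical labels in that column vanish, and hence so do the horizontal labels leaving it. By induction, $z$ vanishes on top of that column and of all columns to its left.

So if $z$ has a non-zero sample bit, each of the last $L$ columns receives a non-zero horizontal label and emits a zero label at its bottom. Fix the $2uL$ non-sample bits of $z$, and expose the columns from right to left. A column that receives a non-zero horizontal label emits a uniform bottom label, because of its matrices $B$. The event therefore has probability at most $q^{-L}$. By a union bound, some $G_i$ fails to be good with probability at most $L\,2^{2uL}q^{-L}\le2^{-2uL}$.

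*The procedure.* Draw the top row uniformly, and then treat the rows $i=L-1,\dots,1$ in turn. If $G_i$ is not good, report failure and draw all remaining gates uniformly. Otherwise, draw the matrices $A,B,D$ of row $i$ uniformly.

When only $s_i$ is non-zero, the $j$-th site of this row receives $I_js_i$ from the left, for a known injective matrix $I_j$. Let $U$ be the $rW\times3u$ matrix obtained by stacking the blocks $C_jI_j$. It is uniform when the $C_j$ are. The columns of $M$ belonging to $s_i$ equal $G_iU$ plus a known contribution to the right read-out of row $i$. They do not depend on the lower rows.

We choose the columns $\xi$ of $U$ one at a time. Since $G_i$ is good, for uniform $\xi$ the sample part of $G_i\xi$ is uniform and independent of the rest. We proceed as follows.

1. Draw the non-sample part of $G_i\xi$ from its marginal distribution. This fixes a new column of $M_2$.
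2. Check whether this column is a sum of previously fixed columns of $M_2$, allowing the empty sum, and whether $R$ has an unused column. If both hold, set the new column of $M_1$ to the next unused column of $R$ plus the same sum of previous columns of $M_1$. Otherwise draw it uniformly.
3. Draw $\xi$ uniformly among the vectors with the image just specified.

Finally, draw each $C_j$ uniformly subject to the chosen value of $C_jI_j$. All steps are linear algebra.

An unused column of $R$ is uniform and independent of the past. The new column of $M_1$ is therefore conditionally uniform in both branches of step 2, and so $g$ is exactly uniform.

At most $2uL$ columns of $M_2$ are independent of their predecessors. At least $\kappa-2uL=n$ are thus dependent, and every column of $R$ is used. Each use yields a vector in the kernel of $M_2$ that $M_1$ maps to that column of $R$. These vectors form $\Xi$. ∎

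### 4. The Distinguisher

Given $(R,b)$, run the procedure of Claim 4 and reject if it fails. Draw $s_0\in\mathbb F_2^\kappa$ uniformly, and draw a Bernoulli($\eta$) vector $\nu'$ of length $2uL$. Draw $\mathbf a$ uniformly subject to
$$c(g,\mathbf a)=M(g)s_0+(b,\nu'). \tag{D3}$$
Accept if $(g,\mathbf a)\in\mathcal A$.

Suppose $b=R\hat s+\nu$. The right side of (D3) is then $M(g)(s_0+\Xi\hat s)+(\nu,\nu')$. The vector $s_0+\Xi\hat s$ is uniform and independent of $g$ and the noise. Up to the failure event, the configuration thus has law $p_1$. By (D2), we accept with probability at least $f/4-2^{-9uL}-2^{-2uL}$.

Suppose instead that $b$ is uniform. Given $g$, the right side of (D3) takes each value with probability at most $2^{-m}$, which is $2^{2uL}$ times the uniform probability. Each configuration is therefore produced with probability at most $2^{2uL}d^{-N}$. By (D1), we accept with probability at most $2^{1-2uL}$.

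The advantage is at least $f/4-4\cdot2^{-2uL}\ge f/8$, since $f\ge2^{-L}$ and $L\ge6$. Fixing the internal randomness to its best value gives a deterministic circuit of size $\mathrm{poly}(S,N)$. ∎
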